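# The burn-in of two-block alternating minimization: matching bounds for strongly convex functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constants, the worst-case complexity of two-block alternating minimization (AM) on $\mu$-strongly convex functions with $H$-Lipschitz Hessian. Suppose the Jacobian rate at the minimizer is at most $\sigma\in[\frac12,1)$. Let $\Delta$ be the initial gap and $D=H^2\Delta/\mu^3$. Without any Lipschitz assumption on the gradient, AM reaches accuracy $\varepsilon<\Delta$ within

$$\frac{\log(\Delta/\varepsilon)}{\log(1/\sigma)}+\mathcal O\Big(1+\frac{D^{1/4}}{1-\sigma}+\frac{D^{3/8}}{\sqrt{1-\sigma}}+D^{5/12}\Big)$$

block minimizations. Quadratics attain the first term. Examples in three variables show that the second term, the burn-in, has the optimal order once $D$ exceeds a universal constant. If the gradient is also $L$-Lipschitz, we obtain bounds that match jointly in $L,\mu,H,\sigma,\Delta$ and $\varepsilon$.

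## 1 Introduction and background

We study the problem

$$\min_{z=(u,v)\in\mathbb R^{m+n}} f(u,v),$$

where $f$ is twice continuously differentiable and, for all $z,z'$,

$$\mu I\preceq\nabla^2f(z)\preceq LI,\qquad \|\nabla^2f(z)-\nabla^2f(z')\|\le H\|z-z'\|. \tag{1}$$

Here $\mu,H>0$, and $L=\infty$ is allowed. We write $z^\star$ for the minimizer, $f^\star=f(z^\star)$ and $\kappa=L/\mu$. AM minimizes exactly over each block in turn.

**Algorithm 1.** Two-block alternating minimization

> **input** $v^1$
> **for** $k=1,2,\dots$
> &emsp; $u^{k+1}=\arg\min_u f(u,v^k)$
> &emsp; $v^{k+1}=\arg\min_v f(u^{k+1},v)$
> **end for**

A *step* is one block minimization, so an iteration consists of two steps. We treat the first minimization as initialization and list the points visited as $z_0=(u^2,v^1)$, $z_1=(u^2,v^2)$, $z_2=(u^3,v^2)$, and so on. Let $N_\varepsilon$ be the first $k$ with $f(z_k)-f^\star\le\varepsilon$, and let $\Delta$ be an upper bound on $f(z_0)-f^\star$.

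The global theory gives $N_\varepsilon=\mathcal O(1+\kappa\log(\Delta/\varepsilon))$ [BT13], and Both [Bot19] sharpened it using block constants and general norms. Near $z^\star$ the method can be far faster. Write

$$A:=\nabla^2f(z^\star)=\begin{pmatrix}P&R\\R^\top&Q\end{pmatrix},\qquad \sigma_1:=\|P^{-1/2}RQ^{-1/2}\|^2<1 .$$

Classical local analysis linearizes the iteration at $z^\star$ [BHH+87], and $\sigma_1$ is the spectral radius of the resulting Jacobian. On a quadratic, each step multiplies the gap by at most $\sigma_1$ [Bot19, Section 4.2].

**Remark 1.** Wielandt's inequality [HJ13] states that $\langle x,Ay\rangle^2\le(\frac{\kappa-1}{\kappa+1})^2\|x\|_A^2\|y\|_A^2$ for orthogonal $x,y$. Hence $\sigma_1\le(\frac{\kappa-1}{\kappa+1})^2$ always holds. We read the right side as $1$ when $\kappa=\infty$.

The closest earlier result is due to Gao [Gao26, Theorem 1], who made the local rate non-asymptotic under (1) with $L<\infty$. That theorem bounds the number of iterations by

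$$\Big\lceil T^G(\varepsilon_0)+\frac{2}{1-\sigma_1}\log\frac1\varepsilon\Big\rceil .$$

Here $T^G$ is a global complexity bound, and the threshold $\varepsilon_0\le\mu^3/(8H^2)$ tends to zero as $\sigma_1\to1$. Gao, Qu, Ye and Udell [GQYU26] proved a two-phase bound of this kind for the Sinkhorn–Knopp algorithm. He [He26] then reduced its first phase to a term linear in the scaling radius and the inverse spectral gap, with a lower bound for a fixed spectral gap. That argument uses a potential specific to matrix scaling.

For the class (1), we determine what the first phase costs in the worst case. Given $\sigma\in[\frac12,1)$, put $\delta=1-\sigma$ and

$$\Phi(s):=\frac{s^{1/4}}{\delta}+\frac{s^{3/8}}{\sqrt\delta}+s^{5/12},\qquad \Lambda(s):=\min\{\kappa,\Phi(s)\}.$$

We measure gaps in units of $\mu^3/H^2$, setting $D=H^2\Delta/\mu^3$ and $\eta=H^2\varepsilon/\mu^3$. Define the quadratic time and the burn-in time by

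$$T^Q:=\frac{\log(\Delta/\varepsilon)}{\log(1/\sigma)},\qquad T^B:=\int_\eta^D\Lambda(s)\,\frac{\mathrm ds}{s}.$$

**Theorem 1.** *Let $0<\mu<L\le\infty$, $H>0$ and $0<\varepsilon<\Delta$. Let $\sigma\in[\frac12,1)$ satisfy $\sigma\le(\frac{\kappa-1}{\kappa+1})^2$. Let $N^\star$ be the supremum of $N_\varepsilon$ over all dimensions, all $f$ satisfying (1) and $\sigma_1\le\sigma$, and all starting points with $f(z_0)-f^\star\le\Delta$. Then*

$$\max\{T^Q,\;c\,T^B\}\;\le\;N^\star\;\le\;\lceil T^Q+32\,T^B\rceil,$$

*where $c>0$ is a universal constant. The lower bound holds already for functions with a Lipschitz gradient, $m\le2$ and $n=1$.*

Since $N^\star\ge1$, we get $N^\star=\Theta(1+T^Q+T^B)$ uniformly in all six parameters. Also $T^B\le4\Phi(D)$, whatever $L$ and $\varepsilon$ are. This gives the first part of the next result. The second part covers small Jacobian rates.

**Corollary 1.** *Let $f$ be $\mu$-strongly convex with $H$-Lipschitz Hessian, and let $f(z_0)-f^\star\le\Delta$.*

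- *If $\sigma_1\le\sigma$ with $\sigma\in[\frac12,1)$, then $f(z_k)-f^\star\le\sigma^{\,k-128\Phi(D)}\Delta$ for every $k\ge0$.*
- *If $0<\sigma_1<\frac12$ and $0<\varepsilon<\Delta$, then $N_\varepsilon\le\frac{\log(\Delta/\varepsilon)}{\log(1/\sigma_1)}+\mathcal O\big(1+D^{5/12}+\log\log\frac2{\sigma_1}\big)$, with a universal implied constant.*

**Remark 2.** These results strengthen [Gao26, Theorem 1] in four ways.

- *The leading constant is exact.* Counted in iterations, the coefficient of $\log(1/\varepsilon)$ is $\frac1{2\log(1/\sigma_1)}<\frac1{2(1-\sigma_1)}$.
- *Neither $L$ nor a separate global bound is needed.* When $L$ is finite, we also have $T^B\le\kappa\max\{\log D,0\}+12/\delta$.
- *The local region does not shrink as $\sigma\to1$.* If $\Delta\le\mu^3/H^2$, then $\Phi(D)\le3/\delta$. The first part of Corollary 1 then gives $f(z_k)-f^\star\le C\sigma^k\Delta$ with a universal $C$.
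- *The burn-in has the optimal order.* If $\kappa\ge\Phi(D)$ and $\varepsilon=\Delta/2$, then $N^\star\ge c\,\Phi(D)/2$, while $T^Q\le1/\delta\le D^{-1/4}\Phi(D)$. So for $D$ above a universal constant, no additive term that is independent of $\varepsilon$ can have smaller order than $\Phi(D)$.

Each term of $\Phi$ is needed. For $D\ge1$, the first dominates when $D\le\delta^{-4}$, the second when $\delta^{-4}\le D\le\delta^{-12}$, and the third when $D\ge\delta^{-12}$.

**Section 2** proves the upper bounds and **Section 3** proves the lower bound.

## 2 Convergence analysis of alternating minimization

Replace $f$ by

$$\tilde f(z)=\frac{H^2}{\mu^3}\Big[f\Big(z^\star+\frac\mu Hz\Big)-f^\star\Big]. \tag{2}$$

This change commutes with AM, preserves $\sigma_1$ and $\kappa$, and turns $\Delta,\varepsilon$ into $D,\eta$. We may therefore assume that $f$ is *normalized*: $\mu=H=1$, $z^\star=0$ and $f^\star=0$. The standard Taylor bound [NP06, Lemma 1] then reads

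$$\Big|f(y+h)-f(y)-\langle\nabla f(y),h\rangle-\tfrac12\|h\|^2_{\nabla^2f(y)}\Big|\le\tfrac16\|h\|^3. \tag{3}$$

For $0<\theta\le1$, the definitions of $\Phi$ and $\Lambda$ give

$$\Phi(\theta s)\ge\theta^{5/12}\Phi(s),\qquad\Lambda(\theta s)\ge\theta^{5/12}\Lambda(s),\qquad\int_0^s\Phi(t)\frac{\mathrm dt}t\le4\Phi(s). \tag{4}$$

In this section $z=(u,v)$ is one of the points $z_k$, and $z^+$ is the next one. Put $s=f(z)>0$ and $s^+=f(z^+)$. Let $w=(u,0)$ if the next step updates $u$, and $w=(0,v)$ otherwise. The partial gradient in the block that stays fixed vanishes at $z$. Therefore

$$\langle\nabla f(z),w\rangle=\langle\nabla f(z),z\rangle\ge s,\qquad s^+\le f(z-\tau w)\quad\text{for all }\tau\in\mathbb R. \tag{5}$$

We compare AM with a move along $-w$, as in the proof of [Bot19, Theorem 4.1]. The task is to bound the curvature in this direction, and we begin with what $A$ tells us.

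**Lemma 1.** *For normalized $f$, the following hold.*

1. *$\|w\|\le\|z\|\le\sqrt{2s}$ and $(1-\sigma_1)\|w\|_A^2\le\|z\|_A^2$.*
2. *If $f(y)\le s$ and $t=\sqrt{2s}$, then $(1+t)^{-1}A\preceq\nabla^2f(y)\preceq(1+t)A$.*
3. *If $s\ge1$, then $\|z\|_A^2\le3s^{5/4}$.*

*Proof.* Strong convexity gives $\|y\|^2\le2f(y)$ for every $y$. If $w=(u,0)$, minimizing over the second block gives

$$\|z\|_A^2\ge\langle u,(P-RQ^{-1}R^\top)u\rangle\ge(1-\sigma_1)\|u\|_P^2.$$

The other case is symmetric. This proves part 1.

For part 2, we have $\|\nabla^2f(y)-A\|\le t$, and both matrices are at least $I$. Hence $\nabla^2f(y)\preceq A+tI\preceq(1+t)A$, and the same holds with the two matrices exchanged.

For part 3, put $r=\|z\|$, $a=\|z\|_A^2/r^2$ and $h=\min\{a,r\}$. Convexity and (3) give

$$s\ge\frac rh\,f\Big(\frac hrz\Big)\ge\frac rh\Big(\frac{ah^2}2-\frac{h^3}6\Big)\ge\frac{ahr}3 .$$

If $h=r$, then $ar^2\le3s$. If $h=a$, then $ar^2\le\sqrt{3s}\,r^{3/2}\le\sqrt3\,2^{3/4}s^{5/4}\le3s^{5/4}$. □

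Lipschitz continuity alone would let the curvature grow by $\|z\|$, which can be of order $\sqrt s$, between $0$ and $z$. Convexity restricts this growth. Up to an additive error, the curvature can at most double each time the remaining distance to $z$ is halved.

**Lemma 2.** *For normalized $f$ and every unit vector $e$,*

$$\|e\|^2_{\nabla^2f(z)}\le\|e\|_A^2+3\sqrt{\|z\|\,\big(\|e\|_A^2+4s^{1/3}\big)} .$$

*Proof.* Put $\ell=s^{1/3}$, $r=\|z\|$, $y_j=(1-2^{-j})z$ and $a_j=\|e\|^2_{\nabla^2f(y_j)}$. Then $a_0=\|e\|_A^2$ and $0\le f(y_j)\le\ell^3$. Moreover,

$$y_{j+1}\pm\ell e=\tfrac12z+\tfrac12(y_j\pm2\ell e).$$

Apply convexity to this identity, average over the two signs, and use (3) at $y_{j+1}$ and at $y_j$. The linear terms cancel, leaving

$$f(y_{j+1})+\tfrac12\ell^2a_{j+1}-\tfrac16\ell^3\le\tfrac12f(z)+\tfrac12\Big(f(y_j)+2\ell^2a_j+\tfrac86\ell^3\Big).$$

Thus $a_{j+1}\le2a_j+4\ell$. With $\beta=a_0+4\ell$, induction gives $a_j+4\ell\le2^j\beta$. Lipschitz continuity of the Hessian gives

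$$\|e\|^2_{\nabla^2f(z)}\le a_j+2^{-j}r\qquad(j\ge0).$$

If $r\le\beta$, take $j=0$ and use $r\le\sqrt{\beta r}$. Otherwise choose $j$ with $2^j\le\sqrt{r/\beta}<2^{j+1}$. The right side is then at most $3\sqrt{\beta r}$. □

We can now bound the progress of one step at every scale. Part 1 below is the standard comparison with gradient descent [BT13].

**Lemma 3.** *For normalized $f$ with $\sigma_1\le\sigma$, the following hold.*

1. *$s^+\le(1-1/\kappa)\,s$.*
2. *$s^+\le\Big(1-\dfrac{1-\sigma_1}{(1+\sqrt{2s})^2}\Big)s$.*
3. *If $s\ge1$, then $s^+\le\Big(1-\dfrac1{31\,\Phi(s)}\Big)s$.*

*Proof.* Part 1 is trivial if $\kappa=\infty$. Otherwise, the gradient step $z-\nabla f(z)/\kappa$ changes only the block being updated, so $s^+\le s-\|\nabla f(z)\|^2/(2\kappa)$. Strong convexity gives $\|\nabla f(z)\|^2\ge2s$.

For part 2, let $t=\sqrt{2s}$ and $g=\langle\nabla f(z),w\rangle>0$. Expand $f(0)=0$ around $z$, and use Lemma 1(2) on the segment $[0,z]$. By (5), this gives $g\ge s+\frac{\|z\|_A^2}{2(1+t)}$. Hence

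$$g^2\ge\frac{2s\|z\|_A^2}{1+t}\ge\frac{2(1-\sigma_1)s\|w\|_A^2}{1+t}.$$

Let $\tau^\star>0$ minimize $\gamma(\tau)=f(z-\tau w)$. On $[0,\tau^\star]$ we have $\gamma\le s$, so $\gamma''\le q:=(1+t)\|w\|_A^2$ there. Since $\gamma'(0)=-g$, it follows that $\tau^\star\ge g/q$. Therefore

$$s^+\le\gamma(g/q)\le s-\frac{g^2}{2q}\le s-\frac{(1-\sigma_1)s}{(1+t)^2}.$$

For part 3, Lemma 1 gives $\|w\|_A^2\le3s^{5/4}/\delta$. Apply Lemma 2 with $e=w/\|w\|$ and use $\|w\|\le\|z\|\le\sqrt{2s}$:

$$\begin{aligned}\|w\|^2_{\nabla^2f(z)}&\le\|w\|_A^2+3\|z\|^{3/2}\|w\|_A+6s^{1/6}\|z\|^{5/2}\\&\le\frac{3s^{5/4}}\delta+\frac{9s^{11/8}}{\sqrt\delta}+15s^{17/12}\le15\,s\,\Phi(s).\end{aligned}$$

Take $\tau=1/(15\Phi(s))$. Since $\Phi(s)\ge s^{1/4}$, we have $\tau^2\sqrt s\le1/225$. By (3) and (5),

$$s^+\le s-\tau s+\tfrac12\tau s+\tfrac16\tau^3(2s)^{3/2}\le s-\Big(\frac12-\frac1{400}\Big)\tau s\le s-\frac s{31\,\Phi(s)}.\qquad\square$$

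Summing these estimates on a logarithmic scale gives the upper bound.

**Theorem 2.** (Upper bound in Theorem 1) *Under the assumptions of Theorem 1, $N^\star\le\lceil T^Q+32T^B\rceil$.*

*Proof.* Put $\lambda=\log(1/\sigma)\le\log2$. We claim that every step with $s^+>0$ satisfies

$$\int_{s^+}^s\Big(\frac1\lambda+32\Lambda(t)\Big)\frac{\mathrm dt}t\ge1. \tag{6}$$

Suppose first that $s\ge1$, so that $\Lambda(s)\ge1$. Parts 1 and 3 of Lemma 3 give $\log(s/s^+)\ge1/(31\Lambda(s))$. On the interval $[se^{-1/(31\Lambda(s))},s]$, (4) gives

$$32\Lambda(t)\ge32e^{-5/372}\Lambda(s)\ge31\Lambda(s).$$

This proves (6) for $s\ge1$.

Now suppose that $s<1$. For $x\ge2$, let $h(x)=1/\log\frac x{x-1}$. Then $h(1/\delta)=1/\lambda$ and $h(x)\le x$, so

$$0<h'(x)=\frac{h(x)^2}{x(x-1)}\le2.$$

Since $(1+\sqrt{2s})^2\le1+5\sqrt s$, Lemma 3(2) gives

$$\frac1{\log(s/s^+)}\le h\Big(\frac{1+5\sqrt s}\delta\Big)\le\frac1\lambda+\frac{10\sqrt s}\delta=:T .$$

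Every $t\in[se^{-1/T},s]$ satisfies $t\ge s/2$, because $1/T\le\log2$. The assumption on $\sigma$ gives $\delta\ge1/\kappa$. Hence $32\Lambda(t)\ge32\sqrt t/\delta\ge10\sqrt s/\delta$ on this interval. The bracket in (6) is therefore at least $T$ there, which proves (6).

If $N=N_\varepsilon\ge1$, then $f(z_{N-1})>\eta$. Summing (6) over the first $N-1$ steps gives $N-1<T^Q+32T^B$. □

*Proof of Corollary 1.* Theorem 2 with $L=\infty$, together with (4), gives $N_\varepsilon\le\lceil T^Q+128\Phi(D)\rceil$. For $k>128\Phi(D)$, the first claim follows by taking $\varepsilon=\sigma^{k-128\Phi(D)}\Delta$. For the other values of $k$, it follows from monotonicity of the gap.

Now let $0<\sigma_1<\frac12$. By the first claim with $\sigma=\frac12$, the normalized gap is at most $1/144$ after $\mathcal O(1+D^{5/12})$ steps. Lemma 3(2) and $(1+t)^{-2}\ge1-2t$ give

$$s^+\le(\sigma_1+3\sqrt s)\,s.$$

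While $3\sqrt s>\sigma_1$, the quantity $\theta=6\sqrt s\le\frac12$ satisfies $\theta^+\le\theta^{3/2}$. So $3\sqrt s\le\sigma_1$ holds after $\mathcal O(1+\log\log(2/\sigma_1))$ further steps. From then on $s^+\le\frac34s$. After $j$ more steps, the gap is therefore at most

$$D\sigma_1^j\prod_{i\ge0}\big(1+(3/4)^{i/2}\big)\le e^8\sigma_1^jD .$$

Taking $j=\lceil(8+\log(D/\eta))/\log(1/\sigma_1)\rceil$ proves the second claim. □

## 3 Lower bounds for alternating minimization

Our examples have blocks $u=(x,p)\in\mathbb R^2$ and $v\in\mathbb R$. AM is slow when the curvature in the direction $p-v$ is large, because each block can then move only a little. The extra variable $x$ controls this curvature. At the minimizer it is small enough to keep $\sigma_1\le\sigma$. When the gap is large, minimization over $u$ pushes $x$ into a region where it is as large as Lemma 2 permits, up to a constant.

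The next lemma supplies the coupling and is proved in **Appendix A**. Subscripts on functions denote partial derivatives, and $C$ denotes universal constants.

**Lemma 4.** *Let $\rho,b\ge1$ and $M=\max\{b,\sqrt{b\rho},\rho^{5/6}\}$. There is a convex $C^2$ function $\Psi:\mathbb R^2\to[0,\infty)$, with $\Psi(0,0)=0$ and $\Psi(x,-y)=\Psi(x,y)$, such that*

- *(a) $\|\nabla^2\Psi\|\le CM$ everywhere, and $\nabla^2\Psi$ is $C$-Lipschitz;*
- *(b) $\Psi_{yy}(0,0)\le b$;*
- *(c) $\Psi_x(x,y)\ge x-5\rho$ everywhere;*
- *(d) $|\Psi_y|\ge M|y|/7$ at every point where $\Psi_x\ge\max\{5\rho,|\Psi_y|/4\}$.*

**Lemma 5.** *There is a universal constant $C_0\ge1$ with the following property. Let $\sigma\in[\frac12,1)$, $t\ge1$ and $\Phi(t)\ge C_0$. Then there is a normalized, $C_0\Phi(t)$-smooth function on $\mathbb R^2\times\mathbb R$ with $\sigma_1\le\sigma$ such that, for all $D>s\ge C_0t$, some run of AM with initial gap $D$ needs at least $C_0^{-1}\Phi(t)\log(D/s)$ steps to reach a gap of at most $s$.*

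*Proof.* Take $\rho=\sqrt t$ and $b=\sqrt\rho/(2\delta)\ge1$ in Lemma 4. Then $\Phi(t)=2b+\sqrt{2b\rho}+\rho^{5/6}$, so

$$M\le\Phi(t)\le5M.$$

By taking $C_0\ge8400$ we ensure $M\ge1680$.

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(v)=\max\{\sqrt\rho-|v|,0\}$. It is convex and nonnegative, with $|\varphi'|\le\rho/2$. Its second derivative is $1$-Lipschitz and at most $M$. Set

$$f(x,p,v)=\tfrac12\big[(x-p)^2+p^2+(p-v)^2\big]+\varphi(v)+\Psi(x,p-v).$$

We analyze this function and normalize it at the end.

*Parameters.* The bracket is at least $\frac15(x^2+p^2+v^2)$. So $f$ is $\frac15$-strongly convex, its minimum is $f(0)=0$, and $f\ge v^2/10$. By (a), there is a universal $C_1$ such that $f$ is $C_1M$-smooth and has a $C_1$-Lipschitz Hessian.

The second block is scalar, so $1-\sigma_1=(Q-R^\top P^{-1}R)/Q$. The numerator satisfies

$$Q-R^\top P^{-1}R=\min_{x,p}\|(x,p,1)\|_A^2\ge\sqrt\rho+\min_p\,[p^2+(p-1)^2]=\sqrt\rho+\tfrac12 .$$

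By (b) and $\delta\le\frac12$, we have $\delta Q\le\delta(1+\sqrt\rho+b)\le\sqrt\rho+\frac12$. Hence $\sigma_1\le\sigma$.

*The $u$-step.* Let $v\ge35\rho$, let $(x,p)$ minimize $f(\cdot,\cdot,v)$, and write $z=(x,p,v)$. Put

$$y=p-v,\qquad\alpha=\Psi_x(x,y),\qquad J(y')=y'+\Psi_y(x,y').$$

The function $J$ is odd and strictly increasing. The optimality conditions are

$$\alpha=p-x,\qquad\alpha+p=-J(y). \tag{7}$$

The first condition and (c) give $p\le2\alpha+5\rho$. If $y\ge0$, then $p\ge35\rho$ and $\alpha>0$, which contradicts the second condition. So $y<0$ and $\alpha+p=|y|+|\Psi_y(x,y)|$. Consequently

$$v=p+|y|\le\alpha+2p\le5\alpha+10\rho. \tag{8}$$

This gives $\alpha\ge5\rho$, and then $|\Psi_y(x,y)|\le\alpha+p\le3\alpha+5\rho\le4\alpha$. Thus (d) applies at $(x,y)$.

Comparison with the point $(0,v,v)$ gives

$$f(z)\le v^2+\varphi(v). \tag{9}$$

Hence $\frac12(\alpha^2+p^2)\le v^2$, and so $\alpha+p\le2v$. By (d),

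$$|y|\le\frac{7(\alpha+p)}M\le\frac{14v}M.$$

*The $v$-step.* The next value $v^+$ solves $J(p-v^+)=\varphi'(v^+)$. By (7), (8) and $\alpha\ge0$,

$$|\varphi'(v^+)|\le\rho/2\le v/2\le\alpha+p=|J(y)|.$$

Therefore $|p-v^+|\le|y|$, and $|v^+-v|\le2|y|\le28v/M$. In particular, $v^+>0$.

*The gap.* Let $z^{++}$ be the point two steps after $z$. Its last coordinate is $v^+$. At $z$ the gradient in $u$ vanishes, and $|f_v(z)|=|\varphi'(v)+\alpha+p|\le3v$. Convexity gives

$$f(z^{++})\ge f(z)-\frac{84v^2}M\ge\Big(1-\frac{840}M\Big)f(z)\ge e^{-1680/M}f(z). \tag{10}$$

Inequality (9) holds for every $v$, and $\varphi(v)\le\rho|v|/2$. So the hypothesis $v\ge35\rho$ is satisfied whenever $v>0$ and $f(z)\ge1300\rho^2$.

Let $D'>s'\ge1300\rho^2$. The function $v\mapsto\min_uf(u,v)$ is continuous, vanishes at $0$ and tends to infinity. Hence some $v^1>0$ gives $f(z_0)=D'$. Let $N\ge1$ be the first index with $f(z_N)\le s'$, and put $j=\lceil N/2\rceil$. By induction, (10) applies at $z_0,z_2,\dots,z_{2j-2}$. Thus $s'\ge f(z_{2j})\ge e^{-1680j/M}D'$, and

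$$N\ge j\ge\frac{\Phi(t)}{8400}\log\frac{D'}{s'}.$$

Finally, apply (2) with $\mu=\frac15$ and $H=C_1$. This multiplies all gaps by $125C_1^2$ and yields a normalized, $5C_1M$-smooth function. The lemma follows with $C_0=\max\{8400,\,5C_1,\,1300\cdot125\,C_1^2\}$. □

It remains to choose the scale $t$.

**Theorem 3.** (Lower bound in Theorem 1) *Under the assumptions of Theorem 1, $N^\star\ge\max\{T^Q,\,T^B/(36C_0^2)\}$. This holds already for functions with a Lipschitz gradient, $m\le2$ and $n=1$.*

*Proof.* By inverting (2), it suffices to give normalized examples. The quadratic

$$f(u,v)=\frac{u^2-2\sqrt\sigma\,uv+v^2}{2(1-\sqrt\sigma)}$$

has $\sigma_1=\sigma$, and its Hessian has eigenvalues $1$ and $\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\le\kappa$. Each step multiplies its gap by exactly $\sigma$. Hence $N^\star\ge T^Q$.

Next we show that

$$N^\star\ge\frac{\Lambda(s)}{6C_0^2}\log\frac Ds\qquad\text{for every }s\in[\eta,D). \tag{11}$$

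If $\Lambda(s)<3C_0^2/\delta$, this follows from $N^\star\ge T^Q$ and $\log(1/\sigma)\le2\delta$.

Otherwise, choose $t$ with $\Phi(t)=\Lambda(s)/C_0$. Then $\Phi(t)\ge3C_0/\delta\ge\max\{\Phi(1),C_0\}$, so $t\ge1$ and Lemma 5 applies. Its function is $\kappa$-smooth, because $C_0\Phi(t)=\Lambda(s)\le\kappa$. By (4), $\Phi(C_0t)\le C_0\Phi(t)\le\Phi(s)$, so $s\ge C_0t$. Reaching the gap $\eta$ takes at least as long as reaching $s$, and Lemma 5 gives (11).

Define $s_\kappa$ by $\Phi(s_\kappa)=\kappa$, with $s_\kappa=\infty$ if $\kappa=\infty$. Put

$$s_0=\max\{\eta,\min\{s_\kappa,D/e\}\}\in[\eta,D).$$

Either $s_0\ge s_\kappa$ or $s_0\ge D/e$. In the first case $\Lambda$ is constant on $[s_0,D]$. In the second, (4) gives $\Lambda\le e^{5/12}\Lambda(s_0)\le2\Lambda(s_0)$ there. In both cases

$$\int_{s_0}^D\Lambda(s)\frac{\mathrm ds}s\le2\Lambda(s_0)\log\frac D{s_0}.$$

If $s_0>\eta$, then $s_0\le s_\kappa$ and $\log(D/s_0)\ge1$. In that case (4) gives

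$$\int_\eta^{s_0}\Lambda(s)\frac{\mathrm ds}s\le4\Phi(s_0)\le4\Lambda(s_0)\log\frac D{s_0}.$$

So $T^B\le6\Lambda(s_0)\log(D/s_0)$ always holds, and (11) with $s=s_0$ finishes the proof. □

## A Proof of Lemma 4

*Proof.* There are three cases, according to which term attains the maximum $M$.

**Case 1: $b\ge\rho$.** Here $M=b$, and $\Psi(x,y)=\frac12(x^2+by^2)$ has all the required properties.

In the other two cases $1\le M\le\rho$. Both use a smoothed cone, which we construct first.

**A smoothed cone.** Let $\nu(r)=(3+6r^2-r^4)/8$ for $0\le r\le1$, and $\nu(r)=r$ for $r\ge1$. This function is $C^2$ and convex, with $0\le\nu'\le1$ and $\nu(r)\ge r$. For $r\le1$ we have $\nu'(r)/r=(3-r^2)/2\ge1$.

For $(\xi,\zeta)\in\mathbb R^2$ and $r=\sqrt{\xi^2+\zeta^2}$, define

$$\psi=\nu(r)+\xi\ge0,\qquad G=\psi+\psi^2 .$$

Both functions are convex, $C^2$ and even in $\zeta$.

On the unit disc, $G$ is a polynomial. Outside it, $G$ is a sum of smooth functions that are positively homogeneous of degrees one and two. Its second and third derivatives are therefore bounded on both regions. The Hessian is continuous, and a line meets the unit circle at most twice. So $\nabla^2G$ is bounded and Lipschitz on $\mathbb R^2$.

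The first derivatives are

$$G_\xi=(1+2\psi)\Big(1+\frac{\nu'(r)}r\xi\Big),\qquad G_\zeta=(1+2\psi)\frac{\nu'(r)}r\zeta .$$

In particular $G_\xi\ge\max\{\xi,0\}$. For $r\ge1$ we also have

$$\psi_\xi=\frac\psi r,\qquad\|\nabla\psi\|^2=\frac{2\psi}r,\qquad\|\nabla^2\psi\|=\frac1r,\qquad\zeta^2=\psi(2r-\psi). \tag{12}$$

We claim that $|G_\zeta|\ge|\zeta|/7$ whenever $G_\xi>0$ and $G_\xi\ge|G_\zeta|/5$. For $r\le1$ this is immediate, since $|G_\zeta|\ge|\zeta|$. For $r>1$, the hypotheses say that $\psi>0$ and $25\psi^2\ge\zeta^2=\psi(2r-\psi)$. Thus $\psi\ge r/13$, and $|G_\zeta|\ge2\psi|\zeta|/r\ge|\zeta|/7$.

Now put $\xi=(x-3\rho)/M$ and $\zeta=y/M$, and define

$$W(x,y)=M^3G(\xi,\zeta).$$

This function is convex, nonnegative and even in $y$. It satisfies (a), since $\nabla^2W=M\nabla^2G$. The bounds above become

$$W_x\ge\max\{x-3\rho,0\}, \tag{13}$$

$$W_x>0\ \text{ and }\ W_x\ge|W_y|/5\quad\Longrightarrow\quad|W_y|\ge M|y|/7. \tag{14}$$

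At $(x,y)=(0,0)$ we have $r=3\rho/M>1$, $\psi=0$ and $\nabla\psi=0$. Hence $W(0,0)=0$ and $W_{yy}(0,0)=M/r=M^2/(3\rho)$.

**Case 2: $\rho^{2/3}\le b<\rho$.** Here $M=\sqrt{b\rho}$, and we take $\Psi=W$. Property (a) was checked above, and $\Psi_{yy}(0,0)=b/3$ gives (b). Properties (c) and (d) follow from (13) and (14).

**Case 3: $b<\rho^{2/3}$.** Here $M=\rho^{5/6}$, and $W_{yy}(0,0)$ may exceed $b$. We remove the curvature at the origin by composing with a convex function that is flat there.

Fix a smooth convex function $F:\mathbb R\to\mathbb R$ with $F=0$ on $(-\infty,0]$ and $F'=1$ on $[1,\infty)$. Thus $0\le F'\le1$. Define

$$\chi(x)=\rho\sqrt{\rho^2+x^2}-\rho^2,\qquad E(x,y)=W(x,y)+\chi(x),\qquad\Psi=\rho^2F(E/\rho^2).$$

The function $\chi$ is convex and nonnegative, with $|\chi'|\le\rho$, $\chi''\le1$ and $|\chi'''|\le3$. So $\Psi$ is convex, $C^2$, nonnegative and even in $y$, and $\Psi(0,0)=0$. Since $F'(0)=F''(0)=0$, we have $\nabla^2\Psi(0,0)=0$, which gives (b).

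Let $\Omega=\{E\le\rho^2\}$. Outside $\Omega$, $\nabla\Psi=\nabla E$. On $\Omega$ we have $|x|\le\sqrt3\rho$ and $M^3\psi\le\rho^2$. Therefore, on $\Omega$,

$$r\ge\frac\rho M\ge1,\qquad\psi\le\frac{\rho^2}{M^3}\le1,\qquad\frac\psi r\le\frac\rho{M^2}.$$

With (12), these bounds give

$$W_x\le\frac{3M^2\psi}r\le3\rho,\qquad\|\nabla W\|\le3M^2\sqrt{\frac{2\psi}r}\le5\rho^{4/3},\qquad\|\nabla^2W\|\le M\,\frac{1+6\psi}r\le7\rho^{2/3}.$$

Adding $\chi$, we obtain

$$E_x\le4\rho,\qquad\|\nabla E\|\le6\rho^{4/3},\qquad\|\nabla^2E\|\le8\rho^{2/3}\qquad\text{on }\Omega. \tag{15}$$

*Property (a).* The factors $F''(E/\rho^2)$ and $F'''(E/\rho^2)$ are bounded and vanish outside $\Omega$. The chain rule and (15) give

$$\|\nabla^2\Psi\|\le\|\nabla^2E\|+C\rho^{-2}\rho^{8/3}\le CM.$$

Off the circle $r=1$, they also give

$$\|\nabla^3\Psi\|\le\|\nabla^3E\|+C\rho^{-2}\rho^{4/3}\rho^{2/3}+C\rho^{-4}\rho^4\le C.$$

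Since $\nabla^2\Psi$ is continuous, it is $C$-Lipschitz.

*Property (c).* If $x\le4\rho$, then $E_x\ge-\rho$ by (13), so $\Psi_x\ge-\rho\ge x-5\rho$. If $x>4\rho$, the point lies outside $\Omega$, and $\Psi_x=W_x+\chi'(x)\ge x-3\rho$.

*Property (d).* Suppose that $\Psi_x\ge\max\{5\rho,|\Psi_y|/4\}$. By (15), the point lies outside $\Omega$. Hence $\Psi_y=W_y$, and

$$W_x\ge\Psi_x-\rho\ge\tfrac45\Psi_x\ge\tfrac15|W_y|,\qquad W_x>0.$$

Now (14) gives $|\Psi_y|\ge M|y|/7$. □
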